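# Divergence and Safeguarding of a Scaled Diagonal Quasi-Newton Method on Strictly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Leong, Farid and Hassan (2012) asserts that their scaled diagonal quasi-Newton method, SMDQN, converges R-linearly on every strictly convex quadratic. We show that this theorem is false as stated. The method diverges on an explicit quadratic in three variables, whether its restart test is read as printed or as used in the published proof. We then add one safeguard, which needs no line search and no extra gradient evaluation. For the safeguarded method, a short self-contained argument gives R-linear convergence on every strictly convex quadratic, from any starting point and any positive definite diagonal initial matrix. The same argument covers those runs of the original method in which the ratio of true to estimated curvature along the step has upper limit less than 2.

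2020 Mathematics Subject Classification: Primary: 90C53; Secondary: 65K05

Keywords and phrases: Diagonal updating, weak secant equation, counterexample, null step, R-linear convergence.

## 1. Introduction

Diagonal quasi-Newton methods treat the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

with only $O(n)$ storage. Without a line search, their iteration is

$$x_{k+1}=x_k-D_k^{-1}g_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$ and $D_k$ is a positive definite diagonal estimate of the Hessian.

The scalar prototype of (1.2) is the method of Barzilai and Borwein [2], which Dai and Liao [5] proved to be R-linearly convergent on strictly convex quadratics. Zhu *et al.* [13] studied diagonal updates based on the weak secant equation of Dennis and Wolkowicz [6], and Hassan *et al.* [7] used such updates without line searches. Leong *et al.* [9] added Oren–Luenberger scaling [12] to keep the matrices positive definite, and named the resulting method SMDQN. More recently, Li and Yuan [10] proved linear convergence for other diagonal secant updates, under conditions on the secant ratios and the stepsizes.

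The main result of [9], Theorem 4.1 there, is the following assertion.

> **(C)** On any strictly convex quadratic, SMDQN either reaches a zero gradient in finitely many iterations or satisfies $\|g_k\|\to0$, and its iterates converge R-linearly to the minimizer.

Our original aim was a simpler proof of (C). That aim cannot be met, because (C) is false. We know of no earlier counterexample. We prove instead that the whole conclusion of (C), with no added hypothesis on the quadratic or the initial data, holds once a safeguard is inserted into the method. The proof rests on one identity for $f$ and one inequality for $D_k$.

The ideas behind the repair have precedents. A *null step* discards a trial point but still uses it to update the preconditioner, as in Chu *et al.* [4]. The closest argument we know is that of Kunstner *et al.* [8], where each iteration either reduces the objective or shrinks a set of candidate diagonal preconditioners. In place of that set we use a Frobenius distance. The inequality for this distance is the projection estimate of Agmon [1] and Motzkin and Schoenberg [11], and similar estimates are classical for quasi-Newton updates [3].

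Section 2 recalls the method, and Section 3 gives the counterexamples. Section 4 introduces the safeguard and proves convergence.

## 2. The scaled diagonal quasi-Newton method

Throughout, $f$ is a quadratic with positive definite Hessian $A$ and minimizer $x^*$. The extreme eigenvalues of $A$ are $\lambda_m\le\lambda_M$, and all arithmetic is exact. The steps and gradient differences are

$$s_0=-\frac{g_0}{\|g_0\|},\qquad s_k=-D_k^{-1}g_k\quad(k\ge1),\qquad y_k=\nabla f(x_k+s_k)-g_k=As_k .$$

Put

$$Q_k=\frac{s_k^Ty_k}{s_k^Ts_k}\in[\lambda_m,\lambda_M],\qquad q_k=\frac{s_k^TD_ks_k}{s_k^Ts_k},\qquad \theta_k=\frac{Q_k}{q_k},$$

and $E_k=\operatorname{diag}(s_{k,1}^2,\dots,s_{k,n}^2)$. The scaled update [9, (3.8)] is

$$\widehat D_{k+1}=\begin{cases}\theta_kD_k,&\text{if }\theta_k<1,\\[4pt] D_k+\dfrac{s_k^Ty_k-s_k^TD_ks_k}{\operatorname{tr}(E_k^2)}\,E_k,&\text{if }\theta_k\ge1.\end{cases} \tag{2.1}$$

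This matrix is diagonal and positive definite, and it is unchanged when $s_k$ and $y_k$ are multiplied by the same nonzero number.

Write $d_{k,m}$ and $d_{k,M}$ for the least and greatest diagonal entries of $D_k$, and $\widehat d_{k+1,M}$ for the greatest diagonal entry of $\widehat D_{k+1}$. The method uses the test

$$d_{k,m}>\tfrac12\,\widehat d_{k+1,M} \tag{2.2}$$

and the restart value

$$\rho_k=\min\left\{\frac{0.99\,d_{k,M}}{2d_{k,m}^2},\;Q_k\right\}. \tag{2.3}$$

**SMDQN Method:**

- **Step 0.** Choose $x_0$ and a positive definite diagonal $D_0$, and let $k=0$.
- **Step 1.** Stop if $g_k=0$.
- **Step 2.** Put $x_{k+1}=x_k+s_k$ and $D_{k+1}=\widehat D_{k+1}$.
- **Step 3.** Replace $D_{k+1}$ by $\rho_kI$ if (2.2) holds (*version I*), or if (2.2) fails (*version II*).
- **Step 4.** Increase $k$ by one and go to Step 1.

The stopping tolerance is zero, as is implicit in (C). Two versions are needed because the algorithm printed in [9, Section 3] restarts when (2.2) holds, whereas the proof in [9, Section 4] restarts when it fails. We treat both.

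Two elementary facts will be used. First, both cases of (2.1) give $s_k^T\widehat D_{k+1}s_k=s_k^Ty_k$, so

$$\widehat d_{k+1,M}\ge Q_k. \tag{2.4}$$

Second, if $s_k=-D_k^{-1}g_k$, then $s_k^TAs_k=\theta_k\,g_k^TD_k^{-1}g_k$, and expanding $f$ gives

$$f(x_k+s_k)=f(x_k)-\left(1-\frac{\theta_k}{2}\right)g_k^TD_k^{-1}g_k. \tag{2.5}$$

## 3. Divergence of the original method

When $D_k=dI$, formula (2.3) becomes $\rho_k=\min\{0.495/d,\,Q_k\}$. A large curvature estimate can therefore be followed by a small one, and hence by a very long step. This can recur forever.

**Theorem 3.1.** *Let $f(x)=\frac12x^TAx$ and*

$$A=\operatorname{diag}(2.04,\ 3.93,\ 3.93),\qquad D_0=I,\qquad x_0=\frac{0.15}{\sqrt3}\,A^{-1}(1,1,1)^T .$$

*Then $\|g_k\|\to\infty$ in both versions of SMDQN. In version II with $D_0=I$, the same holds for every quadratic with $\lambda_m>2$ and every starting point for which $g_0$ and $g_1$ are nonzero.*

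*Proof. Version I.* We show by induction that, for every even $k$,

$$D_k=dI,\qquad s_k=-g_k/0.15,\qquad g_k=\gamma\,(1,\sigma,\sigma)^T \tag{3.1}$$

for some $0<d\le1$, $\gamma\ne0$ and $\sigma=\pm1$. This holds for $k=0$ because $\|g_0\|=0.15$.

Assume (3.1). Then $Q_k=3.3$ and $E_k$ is a multiple of $I$, so $\widehat D_{k+1}=3.3I$. Test (2.2) fails, and thus $D_{k+1}=3.3I$. The next two gradients are

$$\begin{aligned} g_{k+1}&=(I-A/0.15)\,g_k=-12.6\,\gamma\,(1,2\sigma,2\sigma)^T,\\ g_{k+2}&=(I-A/3.3)\,g_{k+1}=-\tfrac{1323}{275}\,\gamma\,(1,-\sigma,-\sigma)^T. \end{aligned}$$

Since $s_{k+1}$ is parallel to $(1,2\sigma,2\sigma)^T$, we have

$$Q_{k+1}=3.72,\qquad \widehat D_{k+2}=3.3I+\tfrac{3.78}{33}\operatorname{diag}(1,4,4).$$

All entries of $\widehat D_{k+2}$ are less than $4$, so (2.2) holds at index $k+1$. The method restarts with

$$\rho_{k+1}=\min\{0.495/3.3,\ 3.72\}=0.15 .$$

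This proves (3.1) for $k+2$. Both $\|g_{k+1}\|$ and $\|g_{k+2}\|$ exceed $4\|g_k\|$, so the gradient norms tend to infinity.

*Version II.* Let $\lambda_m>2$, and suppose that $D_k=dI$ with $d\in\{1,\,0.495\}$. By (2.4), $\widehat d_{k+1,M}>2\ge2d$. Thus (2.2) fails and $D_{k+1}=(0.495/d)I$. Starting from $D_0=I$, the matrices therefore alternate between $I$ and $0.495I$. For $k\ge1$ this gives

$$\|g_{k+1}\|=\|(I-A/d)g_k\|\ge(\lambda_m-1)\|g_k\|,$$

so $\|g_k\|\to\infty$ if $g_1\neq0$. The displayed problem has $\lambda_m=2.04$ and $g_1\ne0$. ∎

**Remark 3.1.** The description in [9] might also be read as omitting Step 3 when $k=0$. This does not rescue (C). The run of version I above is unaffected, since it makes no restart at $k=0$.

For version II, take $A=\operatorname{diag}(1,4)$, $D_0=I$ and $g_0=(12,5)^T/13$. Then

$$g_1=(0,-15/13)^T,\qquad D_1=I+\tfrac{75}{21361}\operatorname{diag}(144,25).$$

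All later steps lie on the second axis, so $Q_k=4$ for $k\ge1$, and (2.2) fails whenever $d_{k,m}\le2$. Hence $D_2=\rho_1I$, where (2.3) gives $\frac12<\rho_1<1$. From then on the matrices alternate between $\rho_1I$ and $(0.495/\rho_1)I$, and $\|g_{k+1}\|\ge3\|g_k\|$.

Theorem 3.1 exposes one gap in the proof in [9]. When (2.2) fails, that proof uses $\rho_k$ to bound $f(x_{k+1})$. However, $x_{k+1}$ has already been computed and does not depend on $\rho_k$.

There is also a second gap. The proof passes from decreasing function values to $g_k\to0$ without a uniform lower bound on the coefficient of $\|g_k\|^2$ in the decrease. The next example shows that this inference fails too.

**Example 3.1.** Let $d=\sqrt{0.495}$. Take $c=-\frac12$ in version I and $c=\frac12$ in version II, and put

$$A=d\operatorname{diag}(2,\,1+c),\qquad D_0=dI,\qquad g_0=\frac d{\sqrt5}(2,1)^T .$$

Note that $s_0=-g_0/d$. As long as the matrices equal $dI$, we have

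$$g_k=\frac{(-1)^kd}{\sqrt5}\,(2,c^k)^T.$$

With $t=c^k/2$, so that $0<t^2\le\frac14$, it follows that

$$\theta_k=1+\frac{1+ct^2}{1+t^2}\in(1,2),\qquad \widehat d_{k+1,M}=d\left(1+\frac{1+ct^2}{1+t^4}\right).$$

Thus (2.2) holds for $c=-\frac12$ and fails for $c=\frac12$. Each version restarts with $\rho_k=\min\{d,\theta_kd\}=d$, so $D_k=dI$ for all $k$. By (2.5), $f(x_k)$ decreases strictly. Nevertheless $\|g_k\|\to2d/\sqrt5>0$.

## 4. Convergence analysis

The examples show two defects. A step with $\theta_k>2$ increases $f$, and a restart can erase the correction made to $D_k$ after a poor step. To remove both, fix any $\eta\in(1,2)$ and insert the following instruction after Step 2.

- **Step 2a.** If $\theta_k>\eta$, skip Step 3. If also $\theta_k\ge2$, put $x_{k+1}=x_k$.

We call the result the *safeguarded method*. Formulas (2.1)–(2.3) are unchanged, and $s_k$ still denotes the trial step. Each iteration needs one new gradient, at $x_k+s_k$, and uses neither function values nor eigenvalue bounds.

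**Theorem 4.1.** *Let $f$ be a strictly convex quadratic. Apply either version of the safeguarded method, with any $\eta\in(1,2)$, any $x_0$ and any positive definite diagonal $D_0$. Then either $g_k=0$ for some $k$, or $\|g_k\|\to0$ and $\{x_k\}$ converges R-linearly to $x^*$. Moreover, $f(x_{k+1})\le f(x_k)$ at every iteration $k\ge1$.*

*Proof.* Monotonicity follows from (2.5) and Step 2a. Suppose that the method does not stop, and for $k\ge1$ write

$$e_k=f(x_k)-f(x^*),\qquad \Delta_k=\|D_k-\lambda_MI\|_F,\qquad r=\max\{\Delta_1,\sqrt n\,\lambda_M\}.$$

In evaluating (2.1) we may take $\|s_k\|=1$. Then $\operatorname{tr}(E_k^2)\le1$ and $\operatorname{tr}\big((D_k-\lambda_MI)E_k\big)=q_k-\lambda_M\le q_k-Q_k$. Hence, whenever $\theta_k\ge1$,

$$\begin{aligned}\|\widehat D_{k+1}-\lambda_MI\|_F^2&=\Delta_k^2+\frac{2(Q_k-q_k)(q_k-\lambda_M)+(Q_k-q_k)^2}{\operatorname{tr}(E_k^2)}\\ &\le\Delta_k^2-(Q_k-q_k)^2.\end{aligned} \tag{4.1}$$

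The closed Frobenius ball with center $\lambda_MI$ and radius $r$ contains $D_1$ and $0$. If it contains $D_k$, then it contains $\widehat D_{k+1}$, by (4.1) when $\theta_k\ge1$ and by convexity when $\theta_k<1$. It also contains $\rho_kI$, since $0<\rho_k\le\lambda_M$. Thus $\Delta_k\le r$ and $d_{k,M}\le\lambda_M+r\le2r$ for all $k\ge1$.

If $\theta_k\le\eta$, then (2.5) and $\|g_k\|^2\ge\lambda_m\,g_k^TA^{-1}g_k=2\lambda_me_k$ give

$$e_{k+1}\le h\,e_k,\qquad h=1-\frac{(2-\eta)\lambda_m}{2r}\in(0,1). \tag{4.2}$$

If $\theta_k>\eta$, then $D_{k+1}=\widehat D_{k+1}$ and $Q_k-q_k=(1-1/\theta_k)Q_k$, so (4.1) gives

$$\Delta_{k+1}^2\le\Delta_k^2-\delta^2,\qquad \delta=(1-1/\eta)\lambda_m>0. \tag{4.3}$$

Fix an integer $N>r^2/\delta^2$. Since $0\le\Delta_k^2\le r^2$, inequality (4.3) cannot hold $N$ times in a row. So (4.2) holds at least once in any $N$ consecutive iterations, and monotonicity yields

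$$\frac{\lambda_m}{2}\|x_k-x^*\|^2\le e_k\le h^{\lfloor (k-1)/N\rfloor}e_1 .$$

Therefore $x_k\to x^*$ R-linearly, and $g_k=A(x_k-x^*)\to0$. ∎

The proof uses nothing about $(x_1,D_1)$ except that $D_1$ is diagonal and positive definite. It may therefore be started at any later index, which recovers part of (C) for the original method.

**Corollary 4.1.** *An infinite run of the original SMDQN method on a strictly convex quadratic converges R-linearly to $x^*$ in each of the following cases:*

1. *either version is used, and $\limsup_{k\to\infty}\theta_k<2$;*
2. *version II is used, and (2.2) holds for all sufficiently large $k$.*

*Proof.* In the first case, choose $\eta\in(1,2)$ greater than $\limsup\theta_k$. In the second, choose any $\eta\in(1,2)$. For large $k$ there is then no restart, and (2.4) and (2.2) give

$$Q_k\le\widehat d_{k+1,M}<2d_{k,m}\le2q_k,$$

so $\theta_k<2$. In both cases Step 2a would change nothing from some index $k_0\ge1$ onward. The proof of Theorem 4.1 applies from that index. ∎

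The second case is the one in which the descent estimate [9, (4.1)] does give monotonicity. The corollary shows that no uniform margin in (2.2) is needed there.

## 5. Conclusion

The convergence theorem of [9] fails under both readings of the restart test, and even strictly decreasing function values do not force convergence. After Step 2a is added, the claimed conclusion holds on every strictly convex quadratic: each iteration after the first either reduces the error by a fixed factor or reduces a bounded squared matrix distance by a fixed amount. We make no claim about nonquadratic objectives or about the practical speed of the safeguarded method.

## References

[1] S. Agmon, The relaxation method for linear inequalities, *Canad. J. Math.* **6** (1954), 382–392.

[2] J. Barzilai and J. M. Borwein, Two-point step size gradient methods, *IMA J. Numer. Anal.* **8** (1988), no. 1, 141–148.

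[3] C. G. Broyden, J. E. Dennis, Jr. and J. J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.* **12** (1973), 223–245.

[4] Y.-C. Chu, W. Gao, Y. Ye and M. Udell, Provable and practical online learning rate adaptation with hypergradient descent, arXiv:2502.11229 (2025).

[5] Y.-H. Dai and L.-Z. Liao, R-linear convergence of the Barzilai and Borwein gradient method, *IMA J. Numer. Anal.* **22** (2002), no. 1, 1–10.

[6] J. E. Dennis, Jr. and H. Wolkowicz, Sizing and least-change secant methods, *SIAM J. Numer. Anal.* **30** (1993), no. 5, 1291–1314.

[7] M. A. Hassan, W. J. Leong and M. Farid, A new gradient method via quasi-Cauchy relation which guarantees descent, *J. Comput. Appl. Math.* **230** (2009), no. 1, 300–305.

[8] F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey, Searching for optimal per-coordinate step-sizes with multidimensional backtracking, arXiv:2306.02527 (2023).

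[9] W. J. Leong, M. Farid and M. A. Hassan, Scaling on diagonal quasi-Newton update for large-scale unconstrained optimization, *Bull. Malays. Math. Sci. Soc. (2)* **35** (2012), no. 2, 247–256.

[10] X. Li and Y.-X. Yuan, Error bounds for diagonal metric updates from secant information, arXiv:2612.36227 (2026).

[11] T. S. Motzkin and I. J. Schoenberg, The relaxation method for linear inequalities, *Canad. J. Math.* **6** (1954), 393–404.

[12] S. S. Oren and D. G. Luenberger, Self-scaling variable metric (SSVM) algorithms, Part I, *Management Sci.* **20** (1974), no. 5, 845–862.

[13] M. Zhu, J. L. Nazareth and H. Wolkowicz, The quasi-Cauchy relation and diagonal updating, *SIAM J. Optim.* **9** (1999), no. 4, 1192–1204.
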